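# Random Projections for Manifold Learning: Short Proofs by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hegde, Wakin and Baraniuk showed that a small number of random projections preserves two quantities computed from manifold data: the correlation dimension estimate and the residual variance of Isomap. Their proofs rest on the Baraniuk–Wakin embedding theorem. We give short proofs that do not assume it. The dimension theorem needs no embedding at all: it follows from Markov's inequality applied to the distorted pairs. For Isomap, we prove the required embedding in half a page by the same inequality, without nets or chaining.

## 1 Background

Let $\mathcal M\subset\mathbb R^N$ be a smooth compact $K$-dimensional submanifold without boundary, $K\ge1$, with volume $V$ and condition number $1/\tau$ (that is, reach $\tau$). Let $\mu$ be its uniform probability measure. Let $\Phi:\mathbb R^N\to\mathbb R^M$, $M<N$, be a uniformly random orthoprojector, independent of the data, and put $\Psi=\sqrt{N/M}\,\Phi$.

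Both theorems of Hegde, Wakin and Baraniuk [1] are deduced from the result of [2] that $\Psi$ nearly preserves every chord of $\mathcal M$. The proof in [2] covers the manifold and its tangent planes by nets and controls how the tangent planes turn. Later proofs [3–6] sharpen the bound by chaining, and recent work on kernel embeddings [7] still handles short chords through tangent nets. The arguments in [1] also treat the pair count as an exact power law and expand eigenvalues to first order under a spectral gap assumption.

None of these ingredients is needed here. Section 2 proves the dimension theorem and Section 3 the Isomap theorem. Apart from textbook calculus, probability and linear algebra, we use two facts.

**Reach** [8, Theorem 4.18]. For $x,y\in\mathcal M$,

$$\operatorname{dist}(y-x,\,T_x\mathcal M)\le \|y-x\|^2/(2\tau).\tag{1}$$

Letting $y\to x$ along a geodesic $\gamma$ gives $\|\gamma''\|\le\|\gamma'\|^2/\tau$. Hence the mean curvature vector $H$, the trace of the second fundamental form, satisfies $\|H\|\le K/\tau$.

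**Projection of one vector** [9, Lemma 2.2]. For fixed $z\neq0$, the law of $\xi=\|\Psi z\|^2/\|z\|^2$ does not depend on $z$. Both $\mathbb P(\xi\le t)$ for $t<1$ and $\mathbb P(\xi\ge t)$ for $t>1$ are at most $e^{-M(t-1-\ln t)/2}$.

Define the *distortion* $S(z)=\big|\ln(\|\Psi z\|/\|z\|)\big|$. Take $t=e^{\pm2s}$ and use $e^{2s}\ge1+2s+2s^2$ and $e^{-2s}\ge(1-s)/(1+s)$. This gives

$$\mathbb P\big(S(z)\ge s\big)\le 2e^{-Ms^2/(1+s)}\le 2e^{-M\eta s/2}\qquad(0<\eta\le1,\ s\ge\eta).\tag{2}$$

Our bounds involve the scale-invariant quantities

$$A=V(\sqrt K/\tau)^K,\qquad L=K\ln(NV^{1/K}/\tau)\ \ge\ \ln A+\tfrac K2\ln N.\tag{3}$$

Lemma 1 below shows that $A\ge1$, so $\ln A$ and $K\ln N$ are both $O(L)$. Throughout, $c$ is a sufficiently large absolute constant.

## 2 The GP algorithm

The Grassberger–Procaccia (GP) algorithm [10] estimates dimension from the rate at which the number of close pairs grows with the radius. Let $X=\{x_1,x_2,\dots\}$ be a sequence of independent samples from $\mu$. By the strong law for U-statistics, the fraction of pairs within distance $r$ converges almost surely to

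$$Q(r)=\mathbb P_z(\|z\|\le r),\qquad z=y-x,\quad (x,y)\sim\mu\times\mu .$$

For $\Phi X$ at radius $r\sqrt{M/N}$, the corresponding fraction is $Q_\Phi(r)=\mathbb P_z(\|\Psi z\|\le r)$, with $\Phi$ held fixed. As in the proof in [1], the estimate over a range $(r_{\min},r_{\max})$ is the slope

$$\widehat K=\frac1\beta\ln\frac{Q(r_{\max})}{Q(r_{\min})},\qquad\beta=\ln\frac{r_{\max}}{r_{\min}}.$$

The estimate $\widehat K_\Phi$ is defined in the same way from $Q_\Phi$. Least-squares slopes are covered at the end of Section 3.

### 2.1 Result

**Theorem 2.1** *Fix $0<\delta,\rho<1$ and $0<r_{\min}<r_{\max}<\tau/2$. Suppose that*

$$M\ge c\,\frac{L+\ln(1/\rho)}{\epsilon^2},\tag{4}$$

*where $\epsilon=\min\{1,\beta\delta\}$. Then, with probability exceeding $1-\rho$,*

$$(1-\delta)\widehat K\le\widehat K_\Phi\le(1+\delta)\widehat K .$$

*The same holds for the estimates computed from the first $n$ samples, for every sufficiently large $n$.*

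The bound in [1] is written $O\big(K\log(NV\tau^{-1})\log(\rho^{-1})/(\beta\delta)^2\big)$. It implies (4) under the conventions that the unit of length makes $V\ge1$, that $\rho\le1/2$, and that the isometry constant $\beta\delta$ is capped at $1$.

Some such conventions must be read into that formula. For a round sphere in $\mathbb R^3$ we have $\widehat K=2$. Its projection to a line is uniform on an interval, so $Q_\Phi$ is concave and $\widehat K_\Phi\le1$. Yet the formula, taken literally, allows $M=1$ if the sphere is shrunk, if $\rho\to1$, or if $\beta\to\infty$. Condition (4) is valid in all these regimes.

### 2.2 Proof

Lemma 1 shows that $\ln Q$ has slope between $K/2$ and $2K$ as a function of $\ln r$. It is the classical monotonicity computation [11, §17] combined with (1); Grillet and Souto [12] obtain related bounds by comparison geometry. Lemma 2 shows that distorted pairs hardly affect the count. Exchanging the averages over pairs and projections goes back to Kaufman [13], and was used for the limiting correlation dimension in [14, 15]. Here we apply it at a fixed scale.

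**Lemma 1** *For $x\in\mathcal M$, let $v(r)$ be the volume of $\mathcal M\cap B(x,r)$. For $0<r\le\tau$,*

$$\frac K2\le\frac{r\,v'(r)}{v(r)}\le2K\qquad\text{and}\qquad \mu\big(B(x,r)\big)\ge\frac{(r/\tau)^K}{A}.$$

*Proof:* Rescale so that $\tau=1$. Let $w(y)$ be the component of $y-x$ in $T_y\mathcal M$, which is the gradient on $\mathcal M$ of $\|y-x\|^2/2$. By (1), the normal component $y-x-w$ has length at most $\|y-x\|^2/2$. Therefore

$$|\operatorname{div}w-K|=|\langle H,\,y-x-w\rangle|\le Kr^2/2\quad\text{on }U=\mathcal M\cap B(x,r),$$

and $\frac34r^2\le\|w\|^2\le r^2$ on the level set $\Sigma=\{y\in\mathcal M:\|y-x\|=r\}$. In particular, $\Sigma$ is a regular level set. The divergence theorem and the coarea formula give

$$\int_U\operatorname{div}w=\int_\Sigma\|w\|,\qquad r\,v'(r)=\int_\Sigma\frac{r^2}{\|w\|}.$$

Since $\|w\|\le r^2/\|w\|\le\frac43\|w\|$ on $\Sigma$, we get

$$K(1-r^2/2)\le r\,v'(r)/v(r)\le\tfrac43K(1+r^2/2),$$

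which proves the first claim.

The left inequality says that $(\ln(v/r^K))'\ge-Kr/2$. As $r\to0$, the ratio $v/r^K$ tends to the volume of the unit $K$-ball, which contains a cube of side $2/\sqrt K$. Thus $v(r)\ge e^{-K/4}(2r/\sqrt K)^K\ge(r/\sqrt K)^K$. Divide by $V$. ∎

Integrating in $r$ and averaging over $x$, we obtain

$$t^{K/2}Q(r)\le Q(tr)\le t^{2K}Q(r)\qquad(t\ge1,\ tr\le\tau).\tag{5}$$

If $r\le\tau<tr$, then $Q(tr)\le1\le A\,Q(\tau)\le A(\tau/r)^{2K}Q(r)$. Hence

$$Q(tr)\le A\,t^{2K}Q(r)\qquad(t\ge1,\ r\le\tau).\tag{6}$$

**Lemma 2** *Let $0<r\le\tau/2$, $0<\eta\le1/3$ and $M\eta\ge8K$. Then*

$$\big|\ln Q_\Phi(r)-\ln Q(r)\big|\le3K\eta$$

*except with probability at most $4A\eta^{-1}e^{K-M\eta^2/4}$.*

*Proof:* For fixed $\Phi$, let

$$b=\mathbb P_z\big(S(z)>\eta\ \text{ and }\ \|z\|\le re^{S(z)}\big).$$

A pair with $\|\Psi z\|\le r$ either has $\|z\|\le e^\eta r$ or is counted in $b$. A pair with $\|z\|\le e^{-\eta}r$ either has $\|\Psi z\|\le r$ or is counted in $b$. So, by (5),

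$$e^{-2K\eta}Q(r)-b\le Q_\Phi(r)\le e^{2K\eta}Q(r)+b.\tag{7}$$

Now let $\Phi$ be random as well. The conditional law of $S=S(z)$ given $z$ does not depend on $z$, so *$S$ and $z$ are independent*. By (6),

$$\mathbb E\,b=\mathbb E\big[Q(re^S)\,\mathbf 1_{S>\eta}\big]\le A\,Q(r)\,\mathbb E\big[e^{2KS}\,\mathbf 1_{S>\eta}\big].$$

Put $q=M\eta/2\ge4K$. Integrating the tail bound (2) gives

$$\mathbb E\big[e^{2KS}\,\mathbf 1_{S>\eta}\big]\le 2e^{-(q-2K)\eta}+4K\int_\eta^\infty e^{-(q-2K)s}\,ds\le4e^{-M\eta^2/4}.$$

By Markov's inequality, $b\le\eta e^{-K}Q(r)$ except with the stated probability. Since

$$\eta e^{-K}\le e^{-2K\eta}-e^{-3K\eta}\le e^{3K\eta}-e^{2K\eta},$$

inequality (7) then places $Q_\Phi(r)/Q(r)$ in $[e^{-3K\eta},e^{3K\eta}]$. ∎

*Proof of Theorem 2.1:* Take $\eta=\epsilon/13$. Condition (4) forces $1/\eta\le M<N$, so by (3) it implies

$$M>\frac4{\eta^2}\Big(K+\ln\frac{8A}{\eta\rho}\Big).\tag{8}$$

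In particular $M\eta\ge8K$. Apply Lemma 2 at $r_{\min}$ and $r_{\max}$. With probability exceeding $1-\rho$,

$$|\widehat K_\Phi-\widehat K|\le6K\eta/\beta<\delta K/2\le\delta\widehat K,$$

where the last step is the lower bound in (5). The inequality is strict and the finite-sample estimates converge almost surely, so Fatou's lemma gives the claim for large $n$. ∎

The proof uses only (8), which does not involve the ambient dimension $N$.

## 3 Isomap

Let $\mathcal M$ be connected, with geodesic distance $d_{\mathcal M}$, and let $X\subset\mathcal M$ consist of $n\ge2$ points. Isomap [16] has two stages.

- It joins nearby points to form a graph $G$, weights the edges by Euclidean length, and computes the shortest-path distances $d_G$.
- It diagonalizes $\mathbf B=-\frac12\mathbf J\mathbf D\mathbf J$, where $\mathbf D=(d_G(x_i,x_j)^2)$ and $\mathbf J=\mathbf I-\frac1n\mathbf 1\mathbf 1^T$.

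If $\nu_1\ge\dots\ge\nu_n$ are the eigenvalues of $\mathbf B$, the *residual variance* is $R=\sum_{i>K}\max\{\nu_i,0\}$. Everything below also holds if negative eigenvalues are kept in this sum. The *diameter* is $\Gamma=\max_{i,j} d_G(x_i,x_j)$.

### 3.1 Result

We use the graphs of [1]. Fix $0<\epsilon,\lambda<1$ and radii with $(1+\epsilon)\epsilon_{\min}\le(1-\epsilon)\epsilon_{\max}$. Call a graph on $X$ *admissible* if it joins all pairs at distance at most $\epsilon_{\min}$ and none at distance above $\epsilon_{\max}$. Let $G$ be admissible. Let $\Phi G$ be any graph on $\Psi X$ that joins all pairs at distance at most $(1+\epsilon)\epsilon_{\min}$ and none at distance above $(1-\epsilon)\epsilon_{\max}$. Such a graph can be built from the projected data alone. Write $R_\Phi$ for its residual variance.

Call the sample *$\lambda$-fine* if

(a) every point of $\mathcal M$ is within geodesic distance $\lambda\epsilon_{\min}/4$ of $X$, and

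(b) $d_{\mathcal M}(x,y)\le(1+2\lambda)\|x-y\|$ for all $x,y\in X$ with $\|x-y\|\le\epsilon_{\max}$.

The density assumption in [1] consists of the hypotheses of Main Theorem A of [17], with tolerances $\lambda_1,\lambda_2$. These imply (a) and (b) for $\lambda=\max\{\lambda_1,\lambda_2\}$. Indeed, (a) is the sampling condition there, and the conditions on $\epsilon_{\max}$ give $\|x-y\|\ge\max\{1-\lambda,2/\pi\}\,d_{\mathcal M}(x,y)$ for the pairs in (b).

**Theorem 3.1** *Fix $0<\rho<1$. Suppose that $X$ is $\lambda$-fine and that $M$ satisfies (4) with the present $\epsilon$. Then, with probability exceeding $1-\rho$, the graph $\Phi G$ is connected and*

$$|R_\Phi-R|\le39\,n^{3/2}\,\Gamma^2(\epsilon+\lambda).$$

*In particular, if $\lambda\le\epsilon$, then $R_\Phi<R+C\Gamma^2\epsilon$ with $C=80\,n^{3/2}$.*

The last assertion is Theorem 3.1 of [1], where the sampling tolerance is likewise absorbed into $\epsilon$. Running Isomap on $\Phi X$ without the rescaling multiplies $R_\Phi$ by $M/N<1$, so the upper bound for the residual variance as defined above persists.

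### 3.2 Proof

The first two steps are deterministic and follow the outline of [1]. The third replaces the appeal to [2].

#### 3.2.1 Graph distances after projection

The subdivision argument below is from [17], and the pulled-back graph is from [1].

**Lemma 3** *Suppose $X$ is $\lambda$-fine and $\Psi$ multiplies each distance in $X$ by a factor in $[1-\epsilon,1+\epsilon]$. Then $\Phi G$ is connected, and for all $x,y\in X$,*

$$\big|d_{\Phi G}(\Psi x,\Psi y)^2-d_G(x,y)^2\big|\le78\,\Gamma^2(\epsilon+\lambda).$$

*Proof:* Every admissible graph $G'$ satisfies

$$d_{\mathcal M}/(1+2\lambda)\le d_{G'}\le(1+\lambda)\,d_{\mathcal M}\quad\text{on }X.\tag{9}$$

For the lower bound, sum (b) along a path. For the upper bound, cut a shortest geodesic of length $d$ into $k=\lceil2d/\epsilon_{\min}\rceil$ equal arcs, and use (a) to move each interior cut point to a sample. Consecutive samples are within $\epsilon_{\min}$, so they form a path in $G'$. Its length is at most $d+(k-1)\lambda\epsilon_{\min}/2\le(1+\lambda)d$.

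Pulling the edges of $\Phi G$ back to $X$ gives an admissible graph $G'$, and $d_{\Phi G}/d_{G'}\in[1-\epsilon,1+\epsilon]$. Apply (9) to $G$ and $G'$. Since $(1+\lambda)(1+2\lambda)\le1+5\lambda$, the ratio $\theta=d_{\Phi G}/d_G$ lies between $(1-\epsilon)/(1+5\lambda)$ and $(1+\epsilon)(1+5\lambda)$. Thus $|\theta-1|\le6(\epsilon+\lambda)$ and $\theta+1\le13$, which gives the claim. ∎

#### 3.2.2 Stability of the residual variance

**Lemma 4** *If two $n\times n$ matrices of squared distances differ entrywise by at most $\Delta$, their residual variances differ by at most $n^{3/2}\Delta/2$.*

*Proof:* Since $\mathbf J$ is an orthogonal projection, $\|\mathbf B-\mathbf B'\|_F\le n\Delta/2$. The Hoffman–Wielandt inequality [18] states that the ordered eigenvalues of symmetric matrices satisfy $\sum_i(\nu_i-\nu_i')^2\le\|\mathbf B-\mathbf B'\|_F^2$. Hence

$$|R-R'|\le\sum_i|\nu_i-\nu'_i|\le\sqrt n\,\|\mathbf B-\mathbf B'\|_F\le n^{3/2}\Delta/2.\qquad∎$$

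#### 3.2.3 The number of projections

Separating long chords from short ones is standard [2–4]. We avoid tangent nets by following a geodesic, which turns each short chord into a longer one of almost the same direction.

**Lemma 5** *If $0<\epsilon<1$ and (4) holds, then with probability exceeding $1-\rho$,*

$$(1-\epsilon)\|y-x\|\le\|\Psi(y-x)\|\le(1+\epsilon)\|y-x\|\qquad\text{for all }x,y\in\mathcal M.$$

*Proof:* Rescale so that $\tau=1$, and put $\eta=\epsilon/10$ and $h=1/N$. By (4), $N\ge\eta^{-2}$, so $h\sqrt N\le\eta$.

Call a pair $(p,p')\in\mathcal M^2$ *good* if $p\ne p'$ and $S(p'-p)\le\eta$. By (2), the remaining pairs have expected $\mu\times\mu$-measure at most $2e^{-M\eta^2/2}$. By Lemma 1, a product of two balls of radius $h^2$ centered on $\mathcal M$ has measure at least $A^{-2}N^{-4K}$. So, by Markov's inequality, *every* such product contains a good pair, except with probability at most

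$$2A^2N^{4K}e^{-M\eta^2/2}<\rho.$$

The last inequality follows from (3) and (4). Fix $\Phi$ outside this exceptional event.

Let $x\ne y$ and $u=(y-x)/\|y-x\|$. We claim that there are $y'\in\mathcal M$ and $\ell\ge h$ with

$$\|(y'-x)/\ell-u\|\le h.$$

If $\|y-x\|\ge h$, take $y'=y$ and $\ell=\|y-x\|$. Otherwise, let $t$ be the component of $u$ in $T_x\mathcal M$, so that $\|u-t\|\le h/2$ by (1). The geodesic with $\gamma(0)=x$ and $\gamma'(0)=t$ has $\|\gamma''\|\le1$, hence $\|\gamma(h)-x-ht\|\le h^2/2$. Take $y'=\gamma(h)$ and $\ell=h$.

Choose a good pair $(p,p')$ in $B(x,h^2)\times B(y',h^2)$ and put $u'=(p'-p)/\ell$. Then $\|u'-u\|\le h+2h^2/\ell\le3h\le1$. The function $g(z)=\|\Psi z\|-\|z\|$ is $2\sqrt N$-Lipschitz, and goodness gives $|g(u')|\le(e^\eta-1)\|u'\|\le4\eta$. Therefore

$$|g(u)|\le4\eta+6h\sqrt N\le10\eta=\epsilon.\qquad∎$$

*Proof of Theorem 3.1:* Lemma 5 supplies the hypothesis of Lemma 3. Apply Lemma 4 with $\Delta=78\,\Gamma^2(\epsilon+\lambda)$. ∎

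**Remark.** Lemma 5 also extends Theorem 2.1 to least-squares fits and to ranges chosen after seeing the data. Take $\epsilon=\min\{1,\beta\delta\}/32$. On the event of the lemma, $Q(r/(1+\epsilon))\le Q_\Phi(r)\le Q(r/(1-\epsilon))$. By (5), $|\ln Q_\Phi(r)-\ln Q(r)|\le4K\epsilon$ for all $r\le\tau/2$ at once.

A least-squares slope of $\ln Q$ is a weighted average of two-point slopes, so it is at least $K/2$. By Cauchy–Schwarz, replacing $Q$ with $Q_\Phi$ changes it by at most $4K\epsilon/\sigma$, where $\sigma$ is the standard deviation of the abscissae $\ln r$. This is at most $\delta K/2$ whenever $\sigma\ge\beta/4$, which holds for equally spaced abscissae spanning any range of logarithmic width at least $\beta$.

## 4 Conclusion

The GP estimate is computed from averages over pairs, so it is enough to control the projection on most pairs. The distortion of a pair is independent of its length, which reduces that control to one integral. For Isomap, the same first-moment bound reaches every chord, because each chord direction is close to the directions of a set of pairs whose measure is bounded below. Lemma 5 retains the factor $\log N$ allowed in [1]; the chaining arguments of [3–6] remove it, but neither theorem requires that refinement.

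## References

[1] C. Hegde, M. B. Wakin and R. G. Baraniuk. Random projections for manifold learning: proofs and analysis. Technical report, 2007. Companion to Random projections for manifold learning, *Advances in NIPS* 20, 641–648, 2007.

[2] R. G. Baraniuk and M. B. Wakin. Random projections of smooth manifolds. *Found. Comput. Math.*, 9:51–77, 2009.

[3] K. L. Clarkson. Tighter bounds for random projections of manifolds. In *Proc. Symposium on Computational Geometry*, 2008.

[4] A. Eftekhari and M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. arXiv:1306.4748.

[5] S. Dirksen. Dimensionality reduction with subgaussian matrices: a unified theory. arXiv:1402.3973.

[6] M. A. Iwen, B. Schmidt and A. Tavakoli. On fast Johnson–Lindenstrauss embeddings of compact submanifolds of $\mathbb R^N$ with boundary. arXiv:2110.04193.

[7] S. Dutta and K. Dutta. Low-dimensional embeddings for Gaussian scale-mixture kernels on manifolds. arXiv:2612.50511.

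[8] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

[9] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22:60–65, 2003.

[10] P. Grassberger and I. Procaccia. Measuring the strangeness of strange attractors. *Physica D*, 9:189–208, 1983.

[11] L. Simon. *Lectures on Geometric Measure Theory*. Australian National University, 1983.

[12] L. Grillet and J. Souto. Effective estimation of the dimension of a manifold from random samples. arXiv:2209.01839.

[13] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15:153–155, 1968.

[14] T. D. Sauer and J. A. Yorke. Are the dimensions of a set and its image equal under typical smooth functions? *Ergodic Theory Dynam. Systems*, 17:941–956, 1997.

[15] B. R. Hunt and V. Kaloshin. How projections affect the dimension spectrum of fractal measures. *Nonlinearity*, 10:1031–1046, 1997.

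[16] J. B. Tenenbaum, V. de Silva and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science*, 290:2319–2323, 2000.

[17] M. Bernstein, V. de Silva, J. C. Langford and J. B. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University, 2000.

[18] A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Math. J.*, 20:37–39, 1953.
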